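\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}

\title{A Short Proof of Global Trapping for RMSProp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Loh, Mireles-James, Xu, and Tao proved that RMSProp on a positive-definite
quadratic loss has a compact trapping region at every learning rate $h$ at or
above the stability threshold. The region absorbs all orbits and has size $O(h)$
in position and $O(h^2)$ in memory. We give a short proof of this theorem. Our
region is an ellipsoid times a cube. Two elementary estimates show that one
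iteration shrinks every sufficiently large set of this shape by a fixed amount.
This yields strict invariance, the scaling bounds, and an explicit entry time.
The same proof applies to smooth strongly convex losses. We also give a brief
proof of the companion theorem that the minimizer is unstable above the
threshold.
\end{abstract}

{\raggedright\noindent\textbf{Keywords.} RMSProp, global trapping region,
invariant product sets, Lyapunov instability.\par}

\section{Introduction}\label{sec:intro}

Suppose we wish to minimize $L(x)=\frac12x^\top Ax$, where $A$ is symmetric and
positive definite. Gradient descent with learning rate $h$ is then a linear
iteration, and almost all of its orbits escape to infinity once
$h>2/\lambda_{\max}(A)$. RMSProp~\cite{tieleman} keeps a running average $v$ of
the squared gradient, called the memory, and divides the $i$th component of the
step by $\sqrt{v_i}+\epsilon$. The resulting map is nonlinear. By a theorem of
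Dimitrieski et al.~\cite{dimitrieski}, all of its orbits converge to the
minimizer when $h$ is smaller than
\[
h_*=\frac{2\epsilon}{\lambda_{\max}(A)}.
\]

Loh, Mireles-James, Xu, and Tao~\cite{loh} showed that the minimizer is unstable
for $h>h_*$, and that orbits nonetheless cannot escape. Their trapping theorem
says that \textit{for every $h\ge h_*$, all orbits enter a compact set which is
mapped into its own interior, and on which $\|x\|_\infty\le C_xh$ and
$\|v\|_\infty\le C_vh^2$.} The constants are explicit and depend only on $A$, the
memory decay rate, and the dimension.

The present work gives a simpler proof. The earlier argument adds a memory term
to the loss and balances the increments of the two terms in each coordinate. We
instead bound the loss and the memory separately, each by a multiple of $r^2$.
The bound on the loss controls the gradient, so averaging preserves the bound on
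the memory. The bound on the memory keeps every denominator below $2r$. A loss of
order $r^2$ therefore drops by an amount of order $hr$, while the discretization
error is only of order $h^2$. Both bounds improve as soon as $r$ exceeds a fixed
multiple of $h$, and the theorem follows by iteration.

Section~\ref{sec:related} reviews earlier proofs and the sources of the ideas we
use. Section~\ref{sec:map} introduces the map, and Section~\ref{sec:main} proves
the instability and trapping theorems. The two appendices compare our constants
with the earlier ones and are not used in those proofs.

\section{Related work and motivation}\label{sec:related}

\subsection{Earlier proofs of boundedness}

Dimitrieski et al.~\cite{dimitrieski} prove that RMSProp orbits are bounded for
smooth strongly convex losses, by constructing an input-to-state Lyapunov
function. Dereich, Do, and Jentzen~\cite{dereich} obtain pathwise a priori bounds
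for Adam on strongly convex stochastic problems.

The trapping theorem with the scales $h$ and $h^2$ is
\cite[Theorem~4.13]{loh}. Its proof passes to normalized coordinates, uses the
energy $L(x)+\alpha\sum_i\sqrt{v_i}$, and estimates the increment of this energy
in three cases. A revised version~\cite[Lemma~4.8 and Theorem~4.10]{lohrev}
replaces the cases with an algebraic identity and a homogeneity argument, and
improves the constants. It is the simplest earlier proof we know. Both versions
go on to isolate a bounded set outside which the energy decreases, bound the
energy on that set and its image, and invoke a general trapping criterion proved
separately. Our proof needs none of these steps. It retains only the standard
descent estimate~\eqref{eq:descent}, which also appears in~\cite{dimitrieski}.

\subsection{Separate bounds on the loss and the memory}

The observation that the loss controls the gradient, hence the memory, hence the
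effective step size, is familiar from convergence proofs for Adam with suitably
small steps. See Li, Rakhlin, and Jadbabaie~\cite{li} and Hong and
Lin~\cite{hong}.

Our product sets are the sublevel sets of a maximum of two functions. Lyapunov
functions of this type are standard in small-gain theory, following Jiang,
Mareels, and Wang~\cite{jiang}. Wang et al.~\cite{wang} use such a construction
to prove global stability of continuous-time RMSProp, where the loss never
increases. Our contribution is to apply these ideas to the discrete map at
arbitrarily large $h$, where the loss can increase, and to observe that they give
the scales $h$ and $h^2$ directly.

\section{RMSProp as a dynamical system}\label{sec:map}

Fix a $d\times d$ matrix $A=A^\top\succ0$ and parameters $h,\epsilon>0$ and
$0<\beta<1$. Write $m=\lambda_{\min}(A)$ and $\lambda=\lambda_{\max}(A)$. The
phase space is $\X=\R^d\times\R^d_{\ge0}$, with its relative topology. RMSProp is
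the continuous map $F\colon\X\to\X$, $F(x,v)=(x^+,v^+)$, given by
\begin{equation}\label{eq:map}
g=Ax,\qquad v_i^+=\beta v_i+(1-\beta)g_i^2,\qquad
p_i=\sqrt{v_i^+}+\epsilon,\qquad x_i^+=x_i-h\,\frac{g_i}{p_i}.
\end{equation}
We denote orbits by $(x_n,v_n)=F^n(x_0,v_0)$.

We need two standard estimates. Diagonalizing $A$ gives
\begin{equation}\label{eq:gradient}
2mL(x)\le\|g\|_2^2\le2\lambda L(x).
\end{equation}
Since $p_i^2\ge(1-\beta)g_i^2$, we have $\|x^+-x\|_2^2\le dh^2/(1-\beta)$.
Expanding $L$ about $x$ then gives
\begin{equation}\label{eq:descent}
L(x^+)\le L(x)-h\sum_{i=1}^d\frac{g_i^2}{p_i}+Dh^2,
\qquad D:=\frac{\lambda d}{2(1-\beta)}.
\end{equation}

\section{Origin instability and global trapping}\label{sec:main}

\subsection{Instability above the threshold}

We begin with \cite[Theorem~4.8]{loh}, which is proved there with a relative
derivative and an invariant cone. We use the classical method of Lyapunov and
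Chetaev, exhibiting a quadratic form that grows along orbits near the origin.

\begin{theorem}[Instability of the origin]\label{thm:instability}
If $h>h_*$, there is a neighborhood of the origin in $\X$ which is left by orbits
starting arbitrarily close to the origin.
\end{theorem}

\begin{proof}
By~\eqref{eq:map}, $x^+=N(x,v)x$, where $N=I-h\operatorname{diag}(1/p_i)A$ is
continuous on $\X$. The matrix $J=N(0,0)=I-(h/\epsilon)A$ is symmetric, and it
has an eigenvector $e$ with eigenvalue $a=1-h\lambda/\epsilon<-1$. Choose
$\rho\in(1,a^2)$ which is not an eigenvalue of $J^2$, and set
$Q(y)=y^\top(J^2-\rho I)y$. The quadratic form
\[
Q(Jy)-\rho Q(y)=\|(J^2-\rho I)y\|_2^2
\]
is positive definite, and it remains so when $Jy$ is replaced by $Ny$ for any
matrix $N$ close to $J$. Hence $Q(x^+)\ge\rho Q(x)$ on a bounded neighborhood $U$
of the origin. For every $t\ne0$ we have $Q(te)>0$. If the orbit of $(te,0)$
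stayed in $U$, then $Q(x_n)\ge\rho^nQ(te)\to\infty$, which is impossible.
\end{proof}

\subsection{Global trapping}

For $r\ge0$, consider the product of an ellipsoid and a cube
\[
\K(r)=\{x\in\R^d:4\lambda L(x)\le r^2\}\times[0,r^2]^d,
\qquad\text{and set}\qquad
R=\frac{8\lambda D}{m}=\frac{4d\lambda^2}{m(1-\beta)}.
\]
These sets are compact, increase with $r$, and cover $\X$.

\begin{lemma}[Shrinking of the product sets]\label{lem:shrink}
If $h\ge h_*$ and $r\ge Rh$, then $F(\K(r))\subset\K(r-mh/4)$.
\end{lemma}

\begin{proof}
Since $(1-\beta)R\ge4\lambda$ and $\epsilon\le\lambda h/2$, we have
$(1-\beta)r\ge mh$ and $r\ge\epsilon$. Let $(x,v)\in\K(r)$.

\emph{Memory.} By~\eqref{eq:gradient}, $g_i^2\le r^2/2$, so
\[
v_i^+\le r^2-\tfrac12(1-\beta)r^2\le r^2-\tfrac12mhr.
\]

\emph{Loss.} In particular $p_i\le r+\epsilon\le2r$, so \eqref{eq:gradient}
and~\eqref{eq:descent} give $L(x^+)\le(1-mh/r)L(x)+Dh^2$. Here $1-mh/r\ge0$ and
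$4\lambda Dh=mRh/2\le mr/2$. Therefore
\[
4\lambda L(x^+)\le r^2-mhr+4\lambda Dh^2\le r^2-\tfrac12mhr.
\]
The lemma follows because $r^2-\tfrac12mhr\le(r-mh/4)^2$.
\end{proof}

\begin{theorem}[Trapping region and scaling bounds]\label{thm:trapping}
Let $C_x=R/\sqrt{2m\lambda}$ and $C_v=R^2$, which depend only on $(A,\beta,d)$.
For every $h\ge h_*$, the compact set $\K_h=\K(Rh)$ satisfies:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{Strict trapping.} $F(\K_h)\subset\operatorname{int}_{\X}(\K_h)$.
\item \textbf{Finite-time entry.} Let $(x_0,v_0)\in\X$ and
$r_0=\max\{4\lambda L(x_0),\|v_0\|_\infty\}^{1/2}$. Then $(x_n,v_n)\in\K_h$ for
all $n\ge4r_0/(mh)$.
\item \textbf{Scaling.} $\K_h\subset[-C_xh,C_xh]^d\times[0,C_vh^2]^d$.
\end{enumerate}
In particular, every orbit satisfies
\[
\limsup_{n\to\infty}\|x_n\|_\infty\le C_xh,\qquad
\limsup_{n\to\infty}\|v_n\|_\infty\le C_vh^2.
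\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shrink}, $F(\K_h)$ lies in the relatively open subset of $\K_h$
on which $4\lambda L(x)<(Rh)^2$ and $\|v\|_\infty<(Rh)^2$. This proves~(i). If
$n\ge4r_0/(mh)$, then $(x_0,v_0)\in\K(Rh+nmh/4)$, and $n$ applications of the
lemma prove~(ii). Part~(iii) follows from $m\|x\|_2^2\le2L(x)$.
\end{proof}

\begin{remark}[Size of the constants]
Our region is contained in the region of \cite[Theorem~4.13]{loh}, so
Theorem~\ref{thm:trapping} implies the absorption and scaling statements there
with their original constants. Appendix~\ref{app:original} checks this, and also
verifies that the larger region is itself strictly trapping. The revised
constants in~\cite{lohrev} can be smaller than $C_x$ and $C_v$ when $A$ is badly
conditioned. Appendix~\ref{app:sharper} deduces from Theorem~\ref{thm:trapping}
asymptotic bounds that improve on the revised ones for every $A$.
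\end{remark}

\begin{remark}[Nonquadratic losses]\label{rem:general}
Let $L$ have minimum value zero, bounded sublevel sets, and a
$\lambda$-Lipschitz gradient $g=\nabla L$. Assume the Polyak--\L{}ojasiewicz
inequality $\|g\|_2^2\ge2mL$, with $0<m\le\lambda$. The bound
$L(x+y)\le L(x)+g^\top y+\frac\lambda2\|y\|_2^2$ gives~\eqref{eq:descent}, and
with $y=-g/\lambda$ it gives the upper bound in~\eqref{eq:gradient}. Thus
Lemma~\ref{lem:shrink} and parts (i) and (ii) hold with the same proofs. This
includes smooth $m$-strongly convex losses, for which (iii) also holds with the
spatial box centered at the minimizer.
\end{remark}

\section{Conclusion}

Global trapping for RMSProp follows from the single inclusion
$F(\K(r))\subset\K(r-mh/4)$. The scale $r\sim h$ is where the guaranteed descent,
of order $hr$, overtakes the discretization error, of order $h^2$. Since the
argument uses only \eqref{eq:gradient} and~\eqref{eq:descent}, it also extends
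trapping beyond quadratic losses, a direction proposed in~\cite{loh}. It gives no
information about the motion inside the region. For the periodic orbits,
invariant circles, and numerical evidence of chaos found there, we refer
to~\cite{loh,lohrev}.

\appendix

\section{Comparison with the original trapping region}\label{app:original}

The rescaling $(x,v)\mapsto(x/h,v/h^2)$ replaces $(h,\epsilon)$ by
$(1,\epsilon/h)$. In both appendices we may therefore take $h=1$ and
$\epsilon\le\lambda/2$. We write $b=\sqrt\beta$, $s=\sqrt{1-\beta}$, and
$w_i=\sqrt{v_i}$. The constants of~\cite{loh} are
\begin{gather*}
K=\max\Big\{1,\frac{4s}{1-b}\Big\},\qquad M=Kb+s,\qquad
\alpha=\frac1{8Ms},\qquad
\gamma=\min\Big\{\frac{\alpha(1-b)}8,\frac1{8M(1+K)}\Big\},\\
H=D+\frac{\lambda d}{2M}\big(\alpha s+\gamma(1+K)\big),\qquad
R_*=\frac{2H}\gamma,\qquad C=\frac{\lambda R_*^2}{2m^2}+\alpha R_*+2H.
\end{gather*}
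Their region is $\mathcal S=\{V\le C\}$, where $V=L(x)+\alpha\|w\|_1$, and their
statement also mentions the set $\mathcal B=\{\|g\|_1+\|w\|_1\le R_*\}$. By its
definition, $\mathcal S$ is compact and lies in the box
$\|x\|_\infty\le\sqrt{2C/m}$, $\|v\|_\infty\le(C/\alpha)^2$. The next proposition
gives all the remaining assertions of \cite[Theorem~4.13]{loh} for these
particular sets.

\begin{proposition}
We have $\K(R)\subset\mathcal S$, so $\mathcal S$ absorbs every orbit. Moreover,
$\mathcal B$ and $F(\mathcal S)$ lie in $\operatorname{int}_{\X}(\mathcal S)$.
\end{proposition}

\begin{proof}
Since $Ms\ge4b(1+b)+s^2\ge1$, we have $\alpha\le1/8$, $\gamma\le1/64$, and
$R_*\ge128D$. On $\K(R)$, using $\lambda d\le2D$ and $m\le\lambda$, we find
\[
V\le\frac{R^2}{4\lambda}+\frac{dR}8\le\frac{18\lambda D^2}{m^2}
<\frac{\lambda R_*^2}{2m^2}<C.
\]

For the second assertion, put $t=\alpha s$. The inequalities
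$g_i^2/p_i\ge2t|g_i|-t^2p_i$ and $w_i^+\le bw_i+s|g_i|$ give
\[
\alpha(w_i^+-w_i)-\frac{g_i^2}{p_i}
\le-\alpha s(1-\alpha s^2)|g_i|-\alpha(1-b)\big(1-\alpha b(1+b)\big)w_i
+t^2\epsilon.
\]
As $s\ge1-b$ and $\alpha\le1/8$, the coefficients of $|g_i|$ and $w_i$ are at
most $-\frac34\alpha(1-b)\le-\gamma$. Also $D+dt^2\epsilon\le H$, because
$1/M=8t$. Summing over $i$ and using~\eqref{eq:descent}, we obtain
\[
V\circ F\le V-\gamma(\|g\|_1+\|w\|_1)+H.
\]
On $\mathcal B$ we have $\|x\|_2\le R_*/m$, so $V\le C-2H$ and $V\circ F\le C-H$.
On $\mathcal S\setminus\mathcal B$ we have $V\circ F\le V-H\le C-H$. Thus
$\mathcal B$ and $F(\mathcal S)$ lie in the relatively open set $\{V<C\}$.
\end{proof}

\section{Sharper asymptotic bounds}\label{app:sharper}

Once orbits are known to be bounded, we can improve the constants by looking at
times when the loss is close to its upper limit. The first inequality in the proof
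is a variant of the square-root telescoping used in the analysis of
AdaGrad~\cite{duchi}. As in~\cite{lohrev}, we set $D_A=\max_j(A^{-1})_{jj}$ and
pass to coordinates by the Cauchy--Schwarz inequality.

\begin{proposition}
Let $h\ge h_*$ and $E=9D_AD^2$. Every orbit satisfies, for $1\le j\le d$,
\[
\limsup_{n\to\infty}x_{n,j}^2\le E\,(A^{-1})_{jj}\,h^2,\qquad
\limsup_{n\to\infty}v_{n,j}\le E\,A_{jj}\,h^2.
\]
\end{proposition}

\begin{proof}
Take $h=1$, so that $d\epsilon\le s^2D$. Since $0\le w_i^+-bw_i\le p_i$,
\[
\frac{s^2g_i^2}{p_i}=(w_i^+-bw_i)\frac{w_i^++bw_i}{p_i}
\ge(w_i^+-bw_i)\Big(1-\frac\epsilon{p_i}\Big)\ge w_i^+-bw_i-\epsilon.
\]
The orbit is bounded by Theorem~\ref{thm:trapping}. Let $L_n=L(x_n)$,
$\Lambda=\limsup L_n$, and $y_n=\|w_n\|_1+s^2(L_n-\Lambda)$. Summing the last
display over $i$ and using~\eqref{eq:descent} gives
\[
y_{n+1}\le by_n+(1-b)s^2(L_n-\Lambda)+2s^2D.
\]
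Hence $\limsup y_n\le2s^2D/(1-b)\le4D$.

Now let $n\to\infty$ along a subsequence with $L_{n+1}\to\Lambda$, and evaluate
$g$ and $p$ at $(x_n,v_n)$. Then $\sum_ip_i=\|w_{n+1}\|_1+d\epsilon\le5D+o(1)$,
while \eqref{eq:descent} gives $\sum_ig_i^2/p_i\le D+o(1)$. By Cauchy--Schwarz,
$\|g\|_1^2\le5D^2+o(1)$. Every entry of $A^{-1}$ has modulus at most $D_A$, so
$2L_n=g^\top A^{-1}g\le D_A\|g\|_1^2$. Since $L_{n+1}\le L_n+D$, we conclude that
\[
2\Lambda\le5D_AD^2+2D\le E,
\]
where the last step uses $D_A\ge1/\lambda$ and $D\ge\lambda/2$. The proposition
follows from $x_j^2\le2(A^{-1})_{jj}L(x)$, $g_j^2\le2A_{jj}L(x)$, and the memory
recurrence.
\end{proof}

For comparison, the asymptotic bounds in \cite[Theorem~4.10]{lohrev} are no
smaller than the ones above with $E$ replaced by $16D_AD^2$, since the decrease
constant of \cite[Lemma~4.8]{lohrev} is at most $1/2$.

\end{document}
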